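# Spectrum-Adaptive Discretization of the Heavy-Ball Flow Through State-Triggered Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Vaquero and Cortés used state-triggered control to discretize the heavy-ball flow without losing the decay rate of its Lyapunov function. For a $\mu$-strongly convex objective with $L$-Lipschitz gradient, their guaranteed stepsize is at most of order $\sqrt\mu/L$. Nesterov's rate corresponds to a stepsize of order $1/\sqrt L$. This paper gives a triggered discretization that always reaches that order, and exceeds it when few directions have large curvature. If the curvature is bounded by a matrix $H$, unknown to the algorithm, the stepsize is bounded below by an explicit function of the spectrum of $H$. In particular, $O(1+(\operatorname{tr}(H-\mu I)/\mu)^{1/3})$ gradients reduce the error bound by a constant factor, in any dimension and with no regularity of the Hessian. For every $H$, our bound on the cost of such a reduction is optimal among deterministic methods, up to a universal factor and one additive logarithm.

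## 1 Introduction

This paper studies how rarely an accelerated optimization flow can sample the gradient and still keep its convergence rate. Along the heavy-ball flow, a Lyapunov function decays at a rate of order $\sqrt\mu$, however stiff the objective is. Once a discretization preserves this rate, its efficiency is determined by the flow time it covers per gradient. Triggers can adjust this time to the problem at hand. Here we prove that they can gain a polynomial factor over the stepsize $1/\sqrt L$, on non-quadratic objectives.

**Summary of Results**

Our starting point is [23, Theorem 3.3]. It gives a variable-stepsize Euler method with decay rate $\sqrt\mu/4$ and a positive lower bound on the stepsize. The resulting guarantee needs at least order $L/\mu$ steps to reduce the error by a constant factor.

Suppose the curvature of the objective is bounded by a matrix $H$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n\ge\mu$. Under the hypotheses of [23], $H=LI$ is always such a matrix. Define

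$$
D(H)=\min_{\lambda\ge\mu}\Big\{\sqrt{\lambda/\mu}+S_H(\lambda)\Big\},\qquad S_H(\lambda)=\sum_{j=1}^n\log_+\frac{\lambda_j}{\lambda}. \tag{1}
$$

We construct an integrator with decay rate $\sqrt\mu/2$ and stepsize $\Omega\big(1/(\sqrt\mu\,D(H))\big)$, which uses at most five gradients per step on average (Theorem 3.3). It is given neither $L$ nor $H$. Since

$$
D(H)\le\min\Big\{\sqrt{\lambda_1/\mu},\ \ 1+2\big(\operatorname{tr}(H-\mu I)/\mu\big)^{1/3}\Big\}, \tag{2}
$$

its complexity is never of larger order than Nesterov's. When the trace in (2) is comparable to $\lambda_1$, the square root of the condition number becomes a cube root. For convex objectives we obtain an error $O(\operatorname{tr}(H)R^2/k^3)$ after $k$ gradients, where $R$ bounds the initial distance to a minimizer (Corollary 3.4). Finally, a deterministic method needs $\Omega(D(H)-2\log(\lambda_1/\mu))$ evaluations for a constant-factor reduction, even if it knows $H$ (Theorem 3.5).

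The gain has a price. We keep the Lyapunov function below an exponential envelope, whereas [23] bounds its derivative at all times. Each step requires an approximate centroid of an explicit log-concave density, so the saving is in gradient evaluations and not in arithmetic. The universal constants are large and have not been optimized.

**Related Work**

**State-Triggered Control.** An introduction to event- and self-triggered designs can be found in [9]. The work [23] applies them to optimization flows, and names acceleration, richer holds and convex objectives as open directions. Its sequel [24] introduces displaced gradients, performance-based triggers and high-order holds. We use the displaced sampling point of [24]. Comparing a Lyapunov function with a prescribed envelope is the viewpoint of performance-barrier designs [19].

**Accelerated Methods in Optimization.** In terms of $L/\mu$ alone, Nesterov's method has optimal order [17, 18], and the sharp rate is also known [7, 22]. Finer bounds use the spectrum. For quadratics, they are classical properties of conjugate gradients [3]. The closest work we know is [14], which obtains trace-type bounds, including the cube root for quadratics. Its extension to general convex functions assumes a Lipschitz Hessian, as does the accelerated quasi-Newton method of [11]. The work [15] proves cube-root bounds when smoothness is Euclidean and strong convexity is measured in the $\ell_1$ norm, so that both geometries are known. Acceleration is combined with cutting-plane centers in [6]. To our knowledge, the bound (1) is new for non-quadratic functions with unknown $H$.

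Several of our tools come from elsewhere. We update an estimate function as in [18], with a truncated linear model as in [2]. We read the velocity from a centroid, as in the center-of-gravity method [4, 17]. The relative-entropy analysis follows the interpretation of gradient steps as exponential weights with a Gaussian prior [10]. Dilating space along a gradient difference is Shor's idea [21], and charging failed steps to the learning of a matrix appears in [12, 13]. The lower bound combines the bisection adversary of [17] with local smoothing as in [8].

## 2 Preliminaries

### 2.1 Notation and Assumptions

We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^THu$, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. Given $\mu>0$ and a symmetric matrix $H\succeq\mu I$, the class $\mathcal S_{\mu,H}$ consists of the differentiable functions $f:\mathbb R^n\to\mathbb R$ such that, for all $x,y$,

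$$
\frac\mu2\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\frac12\|y-x\|_H^2. \tag{3}
$$

The class considered in [23] is $\mathcal S_{\mu,LI}$. We denote the minimizer by $x_*$ and set $f_*=f(x_*)$. After a linear change of variables, [18, Theorem 2.1.5] gives

$$
\|\nabla f(y)-\nabla f(x)\|_{H^{-1}}^2\le\langle\nabla f(y)-\nabla f(x),y-x\rangle. \tag{4}
$$

The first bound in (2) is the choice $\lambda=\lambda_1$ in (1). For the second, let $\tau=\operatorname{tr}(H-\mu I)$, note that $S_H(\lambda)\le\tau/\lambda$, and take $\lambda=\mu\max\{1,(\tau/\mu)^{2/3}\}$.

### 2.2 The Heavy-Ball Flow and Its Triggered Euler Discretization

With $p=(x,v)$, the flow and the Lyapunov function of [20, 23] are

$$
\dot x=v,\qquad \dot v=-2\sqrt\mu\,v-\nabla f(x), \tag{5}
$$

$$
V(p)=f(x)-f_*+\tfrac14\|v\|^2+\tfrac14\|v+2\sqrt\mu(x-x_*)\|^2 .
$$

In those works, $f$ is multiplied in both expressions by $1+\sqrt{\mu s}$, which lies in $[1,2]$ for $0\le s\le1/L$. We absorb this factor into $f$. Doing so preserves $\mu$-strong convexity and increases $D(H)$ by a factor of at most $\sqrt2$.

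In terms of $z=x+v/\sqrt\mu$, the flow reads

$$
\dot x=\sqrt\mu\,(z-x),\qquad \dot z=\sqrt\mu\,\big(x-z-\nabla f(x)/\mu\big). \tag{6}
$$

We identify $p$ with $(x,z)$ and also use the function $W(p)=f(x)-f_*+\frac\mu2\|z-x_*\|^2$ of [25]. Expanding the squares gives $V=W+\frac\mu2\|x-x_*\|^2$, and hence $W\le V\le2W$.

The stepsize bound of [23, Theorem 3.3] is, in the notation of that paper,

$$
-\bar c_2+\sqrt{\bar c_2^2+\bar c_1}\le\frac{\bar c_1}{2\bar c_2}\le\frac{3\sqrt\mu}{2L}.
$$

Changing only the trigger cannot produce acceleration. For $f(x)=Lx^2/2$ with $L>\mu$, an Euler step of length $t$ multiplies the squared modulus of each eigencomponent of $p$ by $1-2\sqrt\mu\,t+Lt^2\ge1-\mu/L$. We therefore apply the Euler step to a different representation of the same flow.

### 2.3 A Lifted Form of the Flow

Let $q_y(u)=\frac\mu2\|u-y\|^2$. Fix $\beta>0$. To a $\mu$-strongly convex function $\Phi$ of at most quadratic growth we associate the probability density $\pi_\Phi\propto e^{-\Phi/\beta}$ and its mean $\bar z(\Phi)$. Consider

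$$
\dot x=\sqrt\mu\,(z-x),\qquad \dot\Phi(u)=\sqrt\mu\,\big(q_x(u)+\langle\nabla f(x),u-z\rangle-\Phi(u)\big),\qquad z=\bar z(\Phi). \tag{7}
$$

If $\Phi$ starts at $q_z$, it remains of this form up to an additive constant, and $(x,z)$ solves (6). In discrete time we let $\Phi$ leave the quadratic family, so that it can record the stiff directions of $f$.

We need two standard facts.

* **(F1)** The covariance matrix of $\pi_\Phi$ is at most $(\beta/\mu)I$. This is the Brascamp–Lieb inequality [5].
* **(F2)** A nonconstant affine function of $u\sim\pi_\Phi$ has a log-concave density. If its variance is $\sigma^2$, this density is at most $1/\sigma$ [16, Section 5].

Set $A=2^{17}$. We call $z$ a *center* of $\Phi$ if

$$
|\langle\xi,z-\bar z(\Phi)\rangle|\le A^{-1}\big(\operatorname{Var}_{u\sim\pi_\Phi}\langle\xi,u\rangle\big)^{1/2}\quad\text{for all }\xi\in\mathbb R^n. \tag{8}
$$

The mean itself is a center. The tolerance in (8) allows it to be estimated by log-concave sampling [4, 16]. Neither option evaluates $f$.

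## 3 Triggered Discretization of the Heavy-Ball Model

Suppose we have a number $E>0$ that bounds the current value of $W$. Given an integer $N\ge16$, set

$$
\theta=\frac1N,\qquad h=\frac{\theta}{\sqrt\mu},\qquad \beta=A\theta E,\qquad \eta=\frac{Ah^2}{2}. \tag{9}
$$

Here $h$ is the stepsize. We saturate the linear term in (7) with

$$
\varphi(r)=\begin{cases}r,& r\ge-7E,\\ -8E+(r+9E)_+^2/(4E),& r<-7E.\end{cases}
$$

This function is convex and nondecreasing, its derivative is $1/(2E)$-Lipschitz, and $\varphi(r)\ge\max\{r,-8E\}$.

The integrator stores $x$, a function $\Phi$, a center $z$ of $\Phi$, and a matrix $B\succeq I$. It computes

$$
y=x+\theta(z-x)=x+hv,\qquad g=\nabla f(y),\qquad w=y-\eta B^{-1}g,\qquad \Delta=\nabla f(w)-g. \tag{10}
$$

The *trigger fires* when the curvature between $y$ and $w$ is too large, namely when

$$
\langle\Delta,w-y\rangle>\frac\eta2\|g\|_{B^{-1}}^2. \tag{11}
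$$

In that case we perform the *dilation*

$$
B\leftarrow B+\frac{\Delta\Delta^T}{\|\Delta\|_{B^{-1}}^2}, \tag{12}
$$

which doubles $\det B$, and we recompute $w$ and $\Delta$. When the trigger does not fire, we take the *step*

$$
\begin{aligned}
\omega&=4E/\max\{4E,\langle g,z-y\rangle\},\\
x^+&=x+\omega^2(w-x),\\
\Phi^+(u)&=\Phi(u)+\theta\big(q_y(u)+\varphi(\omega\langle g,u-z\rangle)-\Phi(u)\big),
\end{aligned} \tag{13}
$$

and let $z^+$ be a center of $\Phi^+$. The function $\Phi^+$ is again $\mu$-strongly convex. The factor $\omega\in(0,1]$ brakes the motion on steep ascents.

Away from such ascents, (13) is consistent with the flow. To see this, fix a state with $\langle\nabla f(x),z-x\rangle<4E$, take $\Phi=q_z$ and $B=I$, and let $h\to0$. Eventually the trigger does not fire and $\omega=1$, so $x^+=x+hv+O(h^2)$. The identity $\mathbb E_{\pi_{\Phi^+}}\nabla\Phi^+=0$ gives

$$
\bar z(\Phi^+)=z+\theta\Big(y-z-\frac g\mu\,\mathbb E_{\pi_{\Phi^+}}\varphi'(\langle g,u-z\rangle)\Big).
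$$

By (F1), $\pi_{\Phi^+}$ concentrates at $z$, so the expectation tends to $1$ and we recover (6).

To analyze large steps, we lift the Lyapunov function as well. Let $\nu_B$ be the Gaussian distribution with mean $x_*$ and covariance $(\beta/\mu)B^{-1}$. With $\mathrm{KL}$ denoting relative entropy, define

$$
\mathcal K(\Phi,B)=\beta\,\mathrm{KL}(\nu_B\,\|\,\pi_\Phi),\qquad \mathcal W(x,\Phi,B)=f(x)-f_*+\mathcal K(\Phi,B).
$$

Then $\mathcal W(x,q_z,I)=W(x,z)$. The algorithm never evaluates $\mathcal W$. The next result, proved in the supplementary material, controls its evolution with no dependence on the dimension.

**Proposition 3.1.** *Let $f\in\mathcal S_{\mu,H}$, let $z$ be a center of $\Phi$, let $B\succeq I$, and write $\mathcal W=\mathcal W(x,\Phi,B)$.*

1. *If $\mathcal W\le E$, then $W(x,z)\le\mathcal W+E/512$.*
2. *A dilation increases $\mathcal W$ by at most $\beta/2$.*
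3. *If $W(x,z)\le E$ and the trigger does not fire, then*
$$
\mathcal W(x^+,\Phi^+,B)\le(1-\theta)\mathcal W+\theta\Big(\frac\beta2\log\det B+\frac E{32}\Big).
$$

The matrix $H$ enters the analysis only through the number of firings.

**Proposition 3.2.** *Let $f\in\mathcal S_{\mu,H}$, $\lambda\ge\mu$ and $N^2\ge6A\lambda/\mu$. Starting from $B=I$, the trigger fires at most $2S_H(\lambda)$ times in total, at whatever points it is tested.*

*Proof.* Let $d=w-y$. Condition (11) says that $\|d\|_B^2<2\eta\langle\Delta,d\rangle$. By the Cauchy–Schwarz inequality,

$$
\langle\Delta,d\rangle^2\le\|\Delta\|_{B^{-1}}^2\|d\|_B^2\le2\eta\|\Delta\|_{B^{-1}}^2\langle\Delta,d\rangle .
$$

Together with (4), this gives $\|\Delta\|_{H^{-1}}^2\le2\eta\|\Delta\|_{B^{-1}}^2$. After $M$ dilations we therefore have

$$
\log\det B=M\log2,\qquad \operatorname{tr}\big(H^{-1}(B-I)\big)\le2\eta M .
$$

Let $G$ have the eigenvectors of $H$ and the eigenvalues $\max\{1,\lambda_j/\lambda\}$. Then $\log\det G=S_H(\lambda)$, $G^{-1}\preceq I$ and $G^{-1}\preceq\lambda H^{-1}$. Applying $\log a\le a-1$ to the eigenvalues of $G^{-1}B$ yields

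$$
M\log2-S_H(\lambda)\le\operatorname{tr}(G^{-1}B)-n\le\operatorname{tr}\big(G^{-1}(B-I)\big)\le2\eta\lambda M\le M/6 .
$$

The claim follows because $\log2-1/6>1/2$. $\square$

These results suggest using the largest stepsize for which the trigger fires rarely. Algorithm 1 selects it afresh in each *round*, a flow-time interval of length $2/\sqrt\mu$.

---

**Algorithm 1:** Triggered Lifted-Euler algorithm

**Initialization:** initial state $p_0$, constant $\mu$, positive bound $E_0\ge2W(p_0)$. Set $E=E_0$.

**Repeat** the following round:

1. Store the current $(x,z)$ and set $N=16$.
2. Start a *trial* from the stored $(x,z)$, with parameters (9), $\Phi=q_z$ and $B=I$.
3. Take $2N$ steps (13). Before each step, apply (12) until the trigger (11) no longer fires.
4. As soon as the number of firings in the trial exceeds $N/(16A)$, discard the trial, double $N$ and return to 2.
5. If the trial is completed, accept its $2N$ steps, each with stepsize $h$, and replace $E$ by $E/e$.

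---

Strong convexity shows that $E_0=3\|\nabla f(x_0)\|^2/\mu+2\|v_0\|^2$ is admissible, unless $p_0$ is already the equilibrium. Let $p_k=(x_k,v_k)$ be the accepted states, let $t_k$ be the stepsize from $p_k$ to $p_{k+1}$, and let $p(t)$ be their piecewise linear interpolation.

**Theorem 3.3.** *For every $H$ such that $f\in\mathcal S_{\mu,H}$, Algorithm 1 satisfies the following.*

*(i) Every round terminates, and all stepsizes obey*

$$
t_k\ge\max\Big\{\frac{2^{-11}}{\sqrt{\lambda_1}},\ \frac{2^{-23}}{\sqrt\mu\,D(H)}\Big\}.
$$

*(ii) $V(p(t))\le2W(p(t))\le2E_0e^{-\sqrt\mu\,t/2}$ for all $t\ge0$.*

*(iii) Each round uses at most five gradients per accepted step, discarded trials included.*

*Consequently, $f(x_{k+1})-f_*\le E_0\exp\big(-\frac{\sqrt\mu}{2}\sum_{i=0}^kt_i\big)$ for all $k\ge0$. For $0<\epsilon\le1/2$, the error $\epsilon E_0$ is reached with $O(D(H)\log(1/\epsilon))$ gradients, where the implied constant is universal.*

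*Proof.* By Proposition 3.2, a trial is completed whenever there is $\lambda\ge\mu$ with

$$
N\ge\sqrt{6A\lambda/\mu}\qquad\text{and}\qquad N\ge32A\,S_H(\lambda).
$$

The choice $\lambda=\lambda_1$ shows that $N\ge2^{10}\sqrt{\lambda_1/\mu}$ suffices. The minimizer in (1) shows that $N\ge2^{22}D(H)$ suffices. Both thresholds exceed $16$, so the accepted $N$ is less than twice each of them. This proves (i).

For (ii), consider a round that starts with $W\le E/2$, as the first one does. During its accepted trial, the number $M$ of dilations never exceeds $N/(16A)$. Hence

$$
\frac\beta2\log\det B\le\frac{M\beta}2\le\frac E{32}. \tag{14}
$$

We claim that, after $j$ steps and $M$ dilations,

$$
\mathcal W\le(1-\theta)^j\frac E2+\frac E{16}+\frac{M\beta}2. \tag{15}
$$

This holds at the start, where $\mathcal W=W$. Whenever it holds, (14) gives $\mathcal W\le E$, and then part 1 of Proposition 3.1 gives

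$$
W\le\Big(\frac12e^{-\theta j}+\frac1{10}\Big)E\le E. \tag{16}
$$

By part 2, a dilation preserves (15). By (16), part 3 applies to a step, and with (14) it gives $\mathcal W^+\le(1-\theta)\mathcal W+\theta E/16$. Thus steps also preserve (15), and the claim follows by induction.

At $j=2N$, (16) gives $W\le0.17E\le E/(2e)$. The next round therefore starts with the required bound. For $0\le j\le2N$, the middle expression in (16) is decreasing in $j$ and at most $0.78\,e^{-\theta j/2}E$. Since $W$ is convex, on the segment between steps $j$ and $j+1$ we have

$$
W\le0.78\,e^{-\theta j/2}E\le e^{-\theta(j+1)/2}E .
$$

A round that begins at time $t'$ has $E=E_0e^{-\sqrt\mu\,t'/2}$, and $\theta=\sqrt\mu\,h$. This proves (ii).

A trial uses two gradients per step and one more per firing, so at most $5N$ in total. Since $N$ doubles between trials, a round that accepts $2N$ steps uses fewer than $10N$ gradients. This proves (iii). The final assertions follow from $f-f_*\le W$, since each round costs $O(D(H))$ gradients and divides the envelope by $e$. $\square$

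As an illustration, consider regularized logistic regression, the type of objective tested in [23]:

$$
f(x)=\frac1m\sum_{i=1}^m\log\big(1+e^{-\langle a_i,x\rangle}\big)+\frac\mu2\|x\|^2,\qquad\|a_i\|\le1,\quad\mu\le1 .
$$

Here (3) holds with $H=\mu I+\frac1{4m}\sum_ia_ia_i^T$, so $\operatorname{tr}(H-\mu I)\le1/4$. If the data have a dominant direction, $L$ is of order one. The guarantees then have the following orders, for all $m$ and $n$.

| Method | Stepsize | Gradients per constant-factor reduction |
|---|---|---|
| Triggered Euler [23] | $\mu^{1/2}$ | $\mu^{-1}$ |
| Nesterov [18], triple momentum [22] | $1$ | $\mu^{-1/2}$ |
| Algorithm 1 | $\mu^{-1/6}$ | $\mu^{-1/3}$ |

A decreasing regularization, in the manner of [1], removes the need for strong convexity.

**Corollary 3.4.** *Let $f$ satisfy (3) with $\mu=0$ and an unknown $H\succeq0$. Suppose $f$ has a minimizer within a known distance $R$ of $x_0$. Then a point with $f(x)-f_*\le\epsilon$ can be found with*

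$$
O\Big(1+\min\Big\{\big(\lambda_1R^2/\epsilon\big)^{1/2},\ \big(\operatorname{tr}(H)R^2/\epsilon\big)^{1/3}\Big\}\Big)
$$

*gradients.*

*Proof.* We may assume $\nabla f(x_0)\ne0$. Set $\mu_i=2^{-i}\|\nabla f(x_0)\|/(2R)\le\lambda_1/2$ and $f_i=f+\frac{\mu_i}2\|\cdot-x_0\|^2$. Stage $i$ starts from a point $x$ with $f_i(x)\le f_*+2\mu_iR^2$. For $i=0$, the point $x_0$ qualifies by convexity.

With zero velocity, the function $W$ associated with $f_i$ is at most $2(f_i(x)-\min f_i)\le4\mu_iR^2$. Run three rounds on $f_i$ with $E_0=8\mu_iR^2$. By Theorem 3.3, the output $x'$ satisfies

$$
f_{i+1}(x')\le f_i(x')\le\min f_i+8e^{-3}\mu_iR^2\le f_*+\mu_iR^2,
$$

so it can start stage $i+1$. We stop once $2\mu_iR^2\le\epsilon$. By (2), stage $i$ costs $O(\min\{(\lambda_1/\mu_i)^{1/2},(\operatorname{tr}(H)/\mu_i)^{1/3}\})$ gradients. Summing the two geometric series gives the result. $\square$

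Our last result shows that $D(H)$ measures the difficulty of the class itself. Its proof is in the supplementary material.

**Theorem 3.5.** *Fix $H\succeq\mu I$ and suppose that*

$$
T=\Big\lfloor\frac{D(H)-2\log(\lambda_1/\mu)}{300}\Big\rfloor\ge1 .
$$

*Let $p_0=(0,0)$ and $E_0=10$. Consider any deterministic method that knows $\mu$, $H$ and $E_0$ and queries function values and gradients. There is $f\in\mathcal S_{\mu,H}$ with $2W(p_0)\le E_0$ such that $f(x)-f_*>E_0/25$ at each of its first $T$ queries.*

Thus, once $D(H)$ is large compared with $1+\log(\lambda_1/\mu)$, the deterministic complexity of reaching the error $E_0/25$ is $\Theta(D(H))$. In that regime, no deterministic integrator satisfying (ii) at a bounded cost per step can improve the order of the stepsize in (i).

The cube root in (2) is also sharp. Let $H$ have $m$ eigenvalues equal to $\mu m^2$ and all others equal to $\mu$. Then $\operatorname{tr}(H-\mu I)\le\mu m^3$ and $\log(\lambda_1/\mu)=2\log m$. Splitting the minimum in (1) at $\lambda=\mu m^2/e^2$ gives $D(H)\ge m/e$.

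## 4 Conclusions and Future Work

We have shown that a triggered discretization of the heavy-ball flow can keep an exponential decay rate of order $\sqrt\mu$ with stepsizes governed by the whole spectrum of an unknown curvature bound. The trigger detects stiff directions, and a relative-entropy version of the Lyapunov function charges each of them only logarithmically. Three questions remain open.

*Cheaper centers.* It would be useful to replace (8) by an explicit update with the same gradient count and moderate constants.

*Memory across rounds.* Theorem 3.5 concerns a constant-factor reduction. It does not show that $D(H)\log(1/\epsilon)$ is optimal as $\epsilon\to0$. In low dimension, the center-of-gravity method pays the term $n\log(\lambda_1/\mu)$ only once. Keeping part of $\Phi$ and $B$ between rounds might achieve the same here.

*Unknown strong convexity.* The flow (5) depends on $\mu$. A second trigger might estimate this constant along the trajectory.

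# Supplementary Material

## 1 Evolution of the Lifted Lyapunov Function

**Proof of Proposition 3.1**

With $\operatorname{Ent}$ denoting differential entropy,

$$
\mathcal K(\Phi,B)=\mathbb E_{\nu_B}\Phi+\beta\log\int e^{-\Phi/\beta}-\beta\operatorname{Ent}(\nu_B). \tag{17}
$$

*Part 1.* Let $\bar z=\bar z(\Phi)$ and $\Lambda(\xi)=\log\mathbb E_{\pi_\Phi}e^{\langle\xi,u-\bar z\rangle}$. The Hessian of $\Lambda$ at $\xi$ is the covariance of the density associated with $\Phi-\beta\langle\xi,\cdot\rangle$. Since $\Lambda(0)=0$ and $\nabla\Lambda(0)=0$, (F1) gives $\Lambda(\xi)\le\beta\|\xi\|^2/(2\mu)$. By Jensen's inequality,

$$
\mathrm{KL}(\nu_B\|\pi_\Phi)\ge\langle\xi,x_*-\bar z\rangle-\Lambda(\xi).
$$

Taking $\xi=\mu(x_*-\bar z)/\beta$ yields $\frac\mu2\|\bar z-x_*\|^2\le\mathcal K$. By (8) and (F1), $\frac\mu2\|z-\bar z\|^2\le\beta/(2A^2)\le2^{-22}E$. As $\mathcal K\le\mathcal W\le E$, we conclude that

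$$
\frac\mu2\|z-x_*\|^2\le\big(\sqrt{\mathcal K}+2^{-11}\sqrt E\big)^2\le\mathcal K+E/512 .
$$

*Part 2.* Let $B'\succeq B$ be the dilated matrix. Then $\nu_B$ is the convolution of $\nu_{B'}$ with a centered Gaussian, so $\mathbb E_{\nu_{B'}}\Phi\le\mathbb E_{\nu_B}\Phi$ by convexity. The entropy decreases by $\frac12\log2$, and the claim follows from (17).

*Part 3.* Set $\psi(u)=\varphi(\omega\langle g,u-z\rangle)$ and $\theta'=\theta/(1-\theta)$, so that $\Phi^+=(1-\theta)(\Phi+\theta'\psi)+\theta q_y$. Hölder's inequality, applied to the integral in (17), gives

$$
\mathcal K(\Phi^+,B)\le(1-\theta)\mathcal K(\Phi,B)+\underbrace{\theta\,\mathcal K(q_y,B)}_{\mathrm I}+\underbrace{\theta\,\mathbb E_{\nu_B}\psi}_{\mathrm{II}}+\underbrace{(1-\theta)\beta\log\mathbb E_{\pi_\Phi}e^{-\theta'\psi/\beta}}_{\mathrm{III}} .
$$

• **Term I.** The formula for the relative entropy of two Gaussians, together with $B\succeq I$, gives

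$$
\mathcal K(q_y,B)=\frac\mu2\|y-x_*\|^2+\frac\beta2\big(\operatorname{tr}B^{-1}-n+\log\det B\big)\le\frac\mu2\|y-x_*\|^2+\frac\beta2\log\det B .
$$

• **Term II.** Let $\gamma=\langle g,z-x_*\rangle$. Under $\nu_B$, the argument of $\varphi$ has mean $-\omega\gamma$ and variance $\omega^2(\beta/\mu)\|g\|_{B^{-1}}^2$. Since $\varphi'$ is $1/(2E)$-Lipschitz and $\theta\beta/(4E\mu)=\eta/2$,

$$
\mathrm{II}\le\theta\,\varphi(-\omega\gamma)+\omega^2\frac\eta2\|g\|_{B^{-1}}^2 .
$$

• **Term III.** Let $X=\theta'\omega\langle g,u-z\rangle/\beta$ with $u\sim\pi_\Phi$, let $\sigma^2$ be its variance, and set $\delta=9/A$. Since $\theta\le1/16$, we have $8\theta'E/\beta\le\delta$, and hence $\theta'\psi/\beta\ge\max\{X,-\delta\}$. By (8), $|\mathbb EX|\le\delta\sigma/9$ and $\mathbb EX^2\le1.01\sigma^2$. We claim that, however large $\sigma$ is,

$$
\mathbb E\,e^{-\max\{X,-\delta\}}\le1+45\delta^2. \tag{18}
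$$

Suppose first that $\sigma\le9\delta$. We have

$$
e^{-\max\{X,-\delta\}}\le1-X+\tfrac12e^\delta X^2,
$$

by Taylor's formula for $X\ge-\delta$ and by monotonicity of the right-hand side for $X<-\delta$. The expectation of the right-hand side is at most $1+\delta^2+41\delta^2$.

Suppose next that $\sigma>9\delta$, and let $c=9\delta/\sigma<1$. For $X\ge0$ we use $e^{-X}\le e^{-cX}$, and for $X<0$ we use the bound $e^\delta$. This gives

$$
e^{-\max\{X,-\delta\}}\le e^\delta-cX_++\tfrac12c^2X^2 .
$$

By (F2), $\mathbb P(|X|\le t)\le2t/\sigma$ for all $t\ge0$, so $\mathbb E|X|\ge\sigma/4$. Therefore $\mathbb EX_+=\frac12(\mathbb E|X|+\mathbb EX)\ge\sigma/8-\delta\sigma/18$. The expectation of the right-hand side is thus at most $e^\delta-\frac98\delta+42\delta^2\le1+42\delta^2$.

This proves (18), and so

$$
\mathrm{III}\le45\beta\delta^2=\frac{3645}{A}\,\theta E\le\frac{\theta E}{32}.
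$$

• **The objective value.** Since the trigger does not fire, convexity gives

$$
f(w)-f(y)\le\langle g+\Delta,w-y\rangle\le-\frac\eta2\|g\|_{B^{-1}}^2 .
$$

Define

$$
a=f(x)-f_*+\frac\mu2\|y-x_*\|^2,\qquad b=\frac{f(y)-f(x)}\theta,\qquad Q=a+\omega^2b .
$$

By convexity on the segment from $x$ to $w$,

$$
f(x^+)\le f(x)+\theta\omega^2b-\omega^2\frac\eta2\|g\|_{B^{-1}}^2 .
$$

When we add the bounds on Terms I–III, the gradient terms cancel:

$$
\mathcal W(x^+,\Phi^+,B)\le(1-\theta)\mathcal W+\theta\Big(Q+\varphi(-\omega\gamma)+\frac\beta2\log\det B+\frac E{32}\Big).
$$

It remains to show that $Q+\varphi(-\omega\gamma)\le0$.

Because $W\le E$, each of $f(x)-f_*$, $\frac\mu2\|x-x_*\|^2$ and $\frac\mu2\|z-x_*\|^2$ is at most $E$. The point $y$ lies between $x$ and $z$, so $0\le a\le2E$. Let $r=\langle g,z-y\rangle$. Since $y-x=\theta'(z-y)$, convexity gives $(1-\theta)b\le r$. Using $\omega r\le4E$, we obtain

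$$
Q\le2E+\frac{4E}{1-\theta}\le7E .
$$

Strong convexity gives

$$
\gamma=r+\langle g,y-x_*\rangle\ge r+f(y)-f_*+\frac\mu2\|y-x_*\|^2=r+\theta b+a .
$$

Hence $\gamma\ge r$ and $\gamma\ge a+b$. The latter implies

$$
\omega\gamma-Q\ge\omega\gamma-a-\omega^2(\gamma-a)=(1-\omega)\big(\omega\gamma-(1+\omega)a\big).
$$

The last expression vanishes if $\omega=1$. If $\omega<1$, it is nonnegative because $\omega\gamma\ge\omega r=4E\ge2a$. Thus $Q\le\min\{\omega\gamma,7E\}$, and $\varphi(-\omega\gamma)\le\varphi(-Q)=-Q$. $\square$

## 2 Optimality of the Stepsize

**Proof of Theorem 3.5**

• **Parameters.** Choose orthonormal coordinates $x^{(1)},\dots,x^{(n)}$ in which $H=\operatorname{diag}(\lambda_j)$. Write $D=D(H)$, so that $D\ge300T$, and set $\lambda=\mu D^2/4\ge2\mu$. By (1), $S_H(\lambda)\ge D/2$. Hence

$$
\sum_{j\ge2}\log_+(\lambda_j/\lambda)\ge D/2-\log(\lambda_1/\mu)\ge150T .
$$

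We can therefore choose integers $0\le b_j\le\lceil\log_+(\lambda_j/\lambda)/\log64\rceil$, for $j\ge2$, whose sum is $T$. Let $J=\{j:b_j\ge1\}$. Then $|J|\le T$, and

$$
\lambda_j>\lambda,\qquad 64^{b_j}\le64\lambda_j/\lambda\qquad(j\in J). \tag{19}
$$

We use the scaled coordinates $\zeta=2\sqrt\mu\,x^{(1)}$ and $\xi_j=2\sqrt{\mu T}\,x^{(j)}$ for $j\in J$. Let $\bar K=\max_{j\in J}8^{b_j}$ and $\ell_0=-2\bar K\zeta$.

• **The adversary.** For each $j\in J$ we maintain an interval $[c_j-r_j,c_j+r_j]$ and a slope $K_j$. Initially $c_j=0$, $r_j=1$ and $K_j=8^{b_j}$. The index $j$ is *active* until it has been selected $b_j$ times, so an active index exists at each of the first $T$ queries.

At the $t$-th query $x_t$, select the active $j$ and the sign $\varepsilon\in\{-1,1\}$ for which the linear form

$$
K_j\big(\varepsilon(\xi_j-c_j\zeta)+r_j\zeta/2\big) \tag{20}
$$

is largest at $x_t$. Call this form $\ell_t$, and replace $(c_j,r_j,K_j)$ by $(c_j-\frac34\varepsilon r_j,\ r_j/4,\ K_j/2)$. The intervals are nested, and $\ell_t\le0$ whenever $\zeta=1$ and $\xi_j$ lies in the new interval. Every active index satisfies $K_jr_j\ge8$.

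Define

$$
G_t=\max\Big\{0,\ \max_{0\le i\le t}\Big(\ell_i-\frac i{4T}\Big)\Big\}-\zeta,\qquad \widetilde G_t(x)=\min_u\Big\{G_t(u)+\frac12\|x-u\|_{H/2}^2\Big\}.
$$

We answer the $t$-th query with the value and gradient of $\widetilde G_t+\frac\mu2\|\cdot\|^2$. The final objective is $f=\widetilde G_T+\frac\mu2\|\cdot\|^2$.

• **Membership in the class.** The function $\widetilde G_T$ is a Moreau envelope in the norm $\|\cdot\|_{H/2}$. It is therefore convex and differentiable, with curvature bounded by $H/2$. It depends only on the coordinates in $J\cup\{1\}$, and for these $\lambda_j/2+\mu\le\lambda_j$. Thus $f\in\mathcal S_{\mu,H}$.

• **Size of the slopes.** The form (20) equals $\varepsilon K_j(\xi_j-a\zeta)$ for a point $a$ of the current interval, so $|a|\le1$. By (19) and $\lambda_1\ge\lambda_j$, the gradient of the corresponding affine piece of $G_T$ has squared $H^{-1}$-norm at most

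$$
(4T+16)\,\mu\,\frac{64^{b_j}}{\lambda_j}\le\frac{1280\,T\mu}{\lambda}=\frac{5120\,T}{D^2}\le\frac1{16T}.
$$

The same final bound holds for the pieces $-\zeta$ and $\ell_0-\zeta$, because $4(2\bar K+1)^2\le20\bar K^2$. Every piece is therefore $\rho$-Lipschitz in the norm $\|\cdot\|_{H/2}$, with $\rho^2=1/(8T)$. It follows that the minimizer defining $\widetilde G_t(x)$ lies within distance $\rho$ of $x$ in that norm, and that

$$
G_t-\tfrac1{16}\le G_t-\rho^2/2\le\widetilde G_t\le G_t . \tag{21}
$$

• **Consistency of the answers.** We claim that

$$
\ell_i(x_t)\le\max\{\ell_t(x_t),\ell_0(x_t)\}\qquad\text{for }i>t. \tag{22}
$$

Let $j$ be the index selected at query $i$. It is active at query $t$. Let $(c,r,K)$ be its data just before that query, and evaluate $\xi_j$ and $\zeta$ at $x_t$. If $\ell_i$ was one of the candidates (20) at query $t$, then (22) is immediate. Otherwise its slope is at most $K/2$ and its point $a$ lies in $[c-r,c+r]$. Therefore

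$$
\ell_i(x_t)\le\frac K2\big(|\xi_j-c\zeta|+r|\zeta|\big),\qquad\text{while}\qquad \ell_t(x_t)\ge K\big(|\xi_j-c\zeta|+r\zeta/2\big).
$$

If $\zeta\ge0$, this gives $\ell_i(x_t)\le\ell_t(x_t)$. If $\zeta<0$, it gives

$$
\ell_i(x_t)\le\tfrac12\ell_t(x_t)+\tfrac34Kr|\zeta|\le\tfrac12\ell_t(x_t)+\tfrac12\ell_0(x_t).
$$

This proves (22).

By (22), every piece added after query $t$ lies at least $1/(4T)=2\rho^2$ below $G_t$ at $x_t$. Let $u_t$ be the minimizer defining $\widetilde G_t(x_t)$. Each piece changes by at most $\rho^2$ between $x_t$ and $u_t$, so $G_T(u_t)=G_t(u_t)$. Since $G_T\ge G_t$, the point $u_t$ is also the minimizer defining $\widetilde G_T(x_t)$. The two envelopes thus have the same value at $x_t$ and the same gradient $\frac12H(x_t-u_t)$. All answers therefore agree with $f$.

• **The error.** At $x_t$, either $\zeta\le0$ and $G_T(x_t)\ge0$, or $\zeta>0$ and $\ell_t(x_t)\ge4\zeta$. In both cases $G_T(x_t)\ge-1/4$, and (21) gives $f(x_t)\ge-5/16$.

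Now take the point with $\zeta=1$, with each $\xi_j$ in its final interval, and with all other coordinates zero. There $G_T=-1$ and $\frac\mu2\|x\|^2\le\frac18+\frac{|J|}{8T}\le\frac14$. Hence $f_*\le-3/4$, and

$$
f(x_t)-f_*\ge\frac7{16}>\frac{E_0}{25}\qquad(1\le t\le T).
$$

Finally, $f(0)\le0$ and $f\ge-\zeta-\frac1{16}+\frac{\zeta^2}8\ge-\frac{33}{16}$. Therefore $2W(p_0)\le4(f(0)-f_*)\le33/4<E_0$. $\square$
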